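# Normal or Student? Approximating Fisher's randomization test from the centre to the far tail

Claude

*Autonomous unpublished manuscript*

At a fixed level and for well spread data, the normal approximation to Fisher's randomization test is known to beat the $t$-approximation when the kurtosis is below $3/2$. We extend the comparison to standardized thresholds $z$ growing at any rate with the sample size $n$, and to data of any fixed dimension $p$, leaving out neighbourhoods of $z=0$ and $z=\sqrt{p+2}$. Our regularity condition is weaker than the earlier one and holds for all data when $z/n^{1/6}\to\infty$. Under this condition the constant $3/2$ is replaced, for $p=1$, by an explicit decreasing function of $z^4/n$. For $p\ge2$ the $F$-approximation is asymptotically never worse than the chi-squared approximation, and for $p\ge3$ it is strictly better. For $p=1$ and large $n$, the $t$-approximation wins for every data set once $z^4/n$ exceeds $12\log\{(1+\sqrt5)/2\}$ by a fixed amount. This constant is best possible.

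*Keywords:* Edgeworth expansion, Hotelling's $T^2$, kurtosis, moderate deviations, randomization test

## 1. Introduction

This paper compares the two classical approximations to the significance level of Fisher's (1935) randomization test when that level may be very small. Given differences $d_1,\dots,d_n$, the test refers the standardized sum $z$ to its distribution under all $2^n$ changes of sign. The resulting level can be approximated from a normal table or from a $t$ table. Diaconis and Holmes (1994, Section 2.2), in a theorem obtained with DiCiccio, showed that the normal table is at least as accurate to second order exactly when
$$\kappa=n\sum d_j^4\Big/\Big(\sum d_j^2\Big)^2\le 3/2 .$$
Their comparison is for a fixed $z$ and for real data that have bounded fourth moments and do not cluster.

For an illustration, let the $|d_j|$ be equally spaced between 1 and 2. Then $\kappa\to1.139$, and the rule recommends the normal table. We will see that for large $n$ this advice is right until $z^4$ reaches about $4.01n$, and wrong from then on. No choice of data can postpone the change beyond about $5.77n$.

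Section 2 states the main result, an asymptotic formula for the position of the exact level relative to its two approximations, and discusses earlier work. The formula needs a regularity condition, (2.5) below, which is automatic when $z/n^{1/6}\to\infty$. Section 3 contains the proof.

Section 4 uses the formula to decide between the approximations. For real data it gives the curve that replaces $3/2$, and the sharp point beyond which the $t$ table always wins. For vector data satisfying (2.5) it shows that the chi-squared table never wins to leading order.

Section 5 examines the regularity condition. It shows that the Diaconis–Holmes theorem is a special case of ours, and that for real data the arithmetic part of the condition has the right order.

The comparisons are asymptotic and the dimension is fixed. We do not estimate how large $n$ must be, and we do not break ties that occur at leading order.

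## 2. Fisher's test and its two approximations

### 2.1. *The two approximations*

Let $d_1,\dots,d_n$ be vectors spanning $\mathbb R^p$, with $n>p$. Put
$$a_j=\Big(\sum_k d_kd_k^{\mathsf T}\Big)^{-1/2}d_j,\qquad S=\sum_j\epsilon_ja_j,$$
where the $\epsilon_j$ are independent fair signs. Thus $\sum\langle u,a_j\rangle^2=1$ for every unit vector $u$. Hotelling's statistic for the signed data is $(n-1)|S|^2/(n-|S|^2)$, which for $p=1$ is the square of Student's statistic. It increases with $|S|$, so the exact level at a threshold $z>0$ is
$$Q(z)=P\{|S|>z\}.$$
The two approximations are
$$N(z)=P\{\chi^2_p>z^2\},\qquad B(z)=P\{n\beta>z^2\},\tag{2.1}$$
where $\beta$ has the beta distribution with parameters $p/2$ and $(n-p)/2$. The value $B(z)$ is the one read from the $t_{n-1}$ table if $p=1$, and from the $F_{p,n-p}$ table in general. We call $N$ the *normal* and $B$ the *Student* approximation for every $p$. For $p=1$, passing to one-sided levels halves all three quantities.

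The comparison is governed by
$$R(z)=\frac{N(z)-Q(z)}{N(z)-B(z)}.\tag{2.2}$$
The two errors are $|R|\,|N-B|$ and $|1-R|\,|N-B|$. So *the normal approximation is strictly more accurate if $R<1/2$, and the Student approximation is strictly more accurate if $R>1/2$.*

### 2.2. *A formula for the comparison*

Write
$$L^2=\sum|a_j|^4,\qquad \kappa=nL^2,\qquad \lambda=z^4/n .$$
Since $|a_j|\le1$ and $\sum|a_j|^2=p$, we have $p/\sqrt n\le L\le\sqrt p$. Also $|a_j|^2\le L$ for all $j$.

Let $\psi(x)=x^2/2-\log\cosh x$ and $\Psi(y)=\sum\psi(\langle y,a_j\rangle)$. With $\operatorname{Av}$ denoting the uniform average over unit vectors $u$, define
$$R^*(z)=\frac{1-\operatorname{Av}e^{-\Psi(zu)}}{1-e^{-\lambda/4}}.\tag{2.3}$$
For $p=1$ the numerator is simply $1-e^{-z^2/2}\prod\cosh(za_j)$.

We also need to measure how far the data are from a lattice. Put $H(t)=\sum\sin^2\langle t,a_j\rangle$ and define the *resolution*
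$$D=\sup\{U\ge1/L:\ H(t)\ge5(p+3)\log|t|\ \text{ whenever }1/L<|t|\le U\}.\tag{2.4}$$
The requirement is empty for $U=1/L$, and $H\le n$. Hence $1/L\le D<\infty$ for all data.

**Theorem 1** Fix $p$ and let $n\to\infty$, with the data and $z$ depending on $n$. Suppose that
$$z\text{ is bounded away from }0\text{ and }\sqrt{p+2},\qquad L/z\to0,\qquad z^3L^2D\to\infty.\tag{2.5}$$
Then $R(z)$ is defined for large $n$, and $R(z)/R^*(z)\to1$. If $z/n^{1/6}\to\infty$, then (2.5) holds whatever the data.

**Remarks** 1. The last assertion follows from $L\le\sqrt p$ and $L^2D\ge L\ge n^{-1/2}$.

2. Since $\psi''=\tanh^2$, for real $x$ we have
$$c\min(x^4,x^2)\le\psi(x)\le x^4/12,\qquad \psi(x)=x^4/12+O(x^6),\tag{2.6}$$
with $c>0$. Moreover $\operatorname{Av}\langle u,a\rangle^4=3|a|^4/\{p(p+2)\}$, and both $\lambda$ and $z^4|a_j|^4$ are at most $z^4L^2$. Therefore
$$R^*(z)\sim\frac{\kappa}{p(p+2)}\qquad\text{if }z^4L^2\to0.\tag{2.7}$$
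For $p=1$ and fixed $z$, Theorem 1 thus gives $R\sim\kappa/3$, which is the Diaconis–Holmes rule. Section 5.1 checks that their hypotheses imply the last two conditions in (2.5). The excluded values $z=0,\sqrt3$ are those where both of their second-order error terms vanish.

### 2.3. *Earlier work*

Efron (1969) and Eaton and Efron (1970) studied Student's and Hotelling's statistics under changes of sign. Moment calculations for the vector case, in which a multivariate kurtosis appears, are classical; see Arnold (1964) and Mardia (1975). The Diaconis–Holmes theorem rests on the Edgeworth expansion of Albers *et al.* (1976). Its remainder is $O(n^{-5/4})$ in absolute terms, which exceeds the level itself when $z$ is a large multiple of $\sqrt{\log n}$.

Much is known about the tail $Q$ on its own. Robinson (1982) gave saddlepoint approximations. Pinelis (1994) bounded $Q/N$ by a constant, and Pinelis (2012) bounded it by $1+O(1/z)$ for $p=1$. Also for $p=1$, the expansion of Fan *et al.* (2015) has relative error of order $(1+z)\max|a_j|$. It would supply the tail estimate we need when the weights are comparable and $z/n^{1/6}\to\infty$, but it does not suffice for smaller $z$ or for arbitrary weights.

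For vectors, von Bahr (1967) and Fang *et al.* (2021) treat identically distributed summands. Liu *et al.* (2026, Theorem 2.1) allow general summands, and their result gives $Q/N-1=O\{(1+z)^3\sum|a_j|^3\}$ when this quantity is small. That bound is of larger order than the relative gap $(1+z)^4/n$ between $N$ and $B$, so it cannot rank them. We know of no earlier ranking beyond the Diaconis–Holmes theorem.

Several of our tools are borrowed. Smoothing by a kernel with compactly supported Fourier transform goes back to Esseen (1945). Tilting separately near each point of a sphere is von Bahr's method, and tilting at $z$ instead of at the saddlepoint follows Pinelis (2012). The resolution is a variant of the least common denominator of Rudelson and Vershynin (2008). Klartag and Sodin (2012) combine a similar arithmetic condition with the quantity $\sum a_j^4$.

## 3. Proof of the formula

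Throughout, $c$ and $C$ are positive constants. They and the implied constants depend only on $p$, and on $M$ when a bound $M$ is assumed. The standard normal density on $\mathbb R^p$ is $\phi$.

### 3.1. *Smoothing*

Fix a random vector $Y$ with all moments finite whose characteristic function $k$ vanishes outside the unit ball. For instance, take its density proportional to the squared Fourier transform of a smooth, real, even function supported in $|t|\le1/2$. Note that $|1-k(t)|\le C|t|$.

**Lemma 1** Let $X$ be independent of $Y$, with characteristic function $f$. Let $U\ge1$, let $A=\int_{|t|\le U}|f|$, and let $g$ be the density of $X+Y/U$.

(a) The probability that $X$ lies in a given ball of radius $1/U$ is at most $CAU^{-p}$.

(b) If $E$ is a closed convex subset of a ball of radius $\rho\ge1$, then $\big|P\{X\in E\}-\int_Eg\big|\le CA\rho^{p-1}/U$.

**Proof** Fourier inversion gives $g\le A$. Choose $r$ with $P\{|Y|\le r\}\ge1/2$, and write $F^\delta$ for the closed $\delta$-neighbourhood of a Borel set $F$. Then
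$$P\{X\in F\}\le2P\{X+Y/U\in F^{r/U}\}\le2A\operatorname{vol}(F^{r/U}).\tag{3.1}$$
This proves (a).

If exactly one of $X$ and $X+Y/U$ lies in $E$, then $X\in(\partial E)^{|Y|/U}$. By convexity, $\operatorname{vol}\{(\partial E)^\delta\}\le C\delta(\rho+\delta)^{p-1}$. Applying (3.1) conditionally on $Y$ bounds the difference in (b) by
$$CAU^{-1}\,\mathbb E\{(|Y|+r)(\rho+|Y|+r)^{p-1}\}\le CA\rho^{p-1}/U.\qquad\square$$

### 3.2. *Tilting*

Let $z\ge0$ and let $u$ be a unit vector. Then $\mathbb Ee^{z\langle u,S\rangle}=e^{z^2/2-\Psi(zu)}$. Let $P_{zu}$ be the probability with density proportional to $e^{z\langle u,S\rangle}$, and let $f$ now be the characteristic function of $S-zu$ under $P_{zu}$. The signs remain independent, and
$$|f(t)|^2=\prod_j\Big(1-\frac{\sin^2\langle t,a_j\rangle}{\cosh^2\langle zu,a_j\rangle}\Big).$$
Put $I=\{j:z|\langle u,a_j\rangle|\le1\}$. Since $2\cosh^21<5$,
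$$|f(t)|\le\exp\Big\{-\frac15\sum_{j\in I}\sin^2\langle t,a_j\rangle\Big\}.\tag{3.2}$$

**Lemma 2** Suppose $L\le1$ and $z^4L^2\le M$. For $|t|\le L^{-1/2}$ we have $f(t)=e^{-|t|^2/2-\Delta(t)}$, where $\Delta(t)=\Psi(zu+it)-\Psi(zu)$ satisfies
$$|\Delta(t)|\le CL^2|t|(z+|t|)^3\le C.\tag{3.3}$$
Further,
$$\int_{L^{-1/2}<|t|\le D}|f(t)|\,dt\le CL^3.\tag{3.4}$$

**Proof** The function $\psi$ is analytic in the strip $|\operatorname{Im}\zeta|<\pi/2$. For $|\operatorname{Im}\zeta|\le1$ we have $|\psi'(\zeta)|=|\zeta-\tanh\zeta|\le C|\zeta|^3$, by Taylor's theorem near 0 and the boundedness of $\tanh$ elsewhere. If $|t|\le L^{-1/2}$, then $|\langle t,a_j\rangle|\le1$ for all $j$. So the formula for $f$ holds. Integrating $\psi'$ along vertical segments and summing over $j$ gives the first bound in (3.3). The second follows from $z\le M^{1/4}L^{-1/2}$.

At most $z^4L^2\le M$ indices lie outside $I$, so (3.2) gives $|f|\le Ce^{-H/5}$. From $\sin^2x\ge x^2-x^4/3$ we get $H(t)\ge|t|^2-L^2|t|^4/3\ge2|t|^2/3$ for $|t|\le1/L$. Hence $|f(t)|\le Ce^{-2|t|^2/15}$ in that range. For $1/L<|t|<D$, definition (2.4) gives $|f(t)|\le C|t|^{-p-3}$. Integrating these two bounds proves (3.4). $\square$

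In particular $\int_{|t|\le D}|f|\le C$, so Lemma 1 applies with $U=D$ and $A\le C$.

### 3.3. *The exact level*

Let $h(r)=r^4-2(p+2)r^2+p(p+2)$. The function $h(|x|)\phi(x)$ has Fourier transform $|t|^4e^{-|t|^2/2}$, and so has integral zero. Differentiation in $z$ verifies that
$$W(z):=\int_{|x|>z}h(|x|)\phi(x)\,dx=c_pz^p(z^2-p-2)e^{-z^2/2},\qquad c_p>0.\tag{3.5}$$

**Lemma 3** (a) If $L\le1$ and $z\le M$, then
$$Q(z)=N(z)-\frac{L^2W(z)}{4p(p+2)}+O(L^3+1/D).$$

(b) If $L\le1\le z$ and $z^4L^2\le M$, then
$$Q(z)/N(z)=\operatorname{Av}e^{-\Psi(zu)}+O(z^3L^2+z/D).$$

(c) For all data and all $z\ge1$,
$$Q(z)/N(z)\le C\operatorname{Av}e^{-\Psi(zu)/2}.$$

**Proof** (a) Use Lemma 2 with no tilt. For real $|y|\le1$ we have $\psi(iy)=y^4/12+O(y^6)$, and $\sum|a_j|^6\le L^3$. So for $|t|\le L^{-1/2}$,
$$f(t)=e^{-|t|^2/2}\Big\{1-\frac1{12}\sum\langle t,a_j\rangle^4\Big\}+O\big\{L^3(|t|^6+|t|^8)e^{-|t|^2/2}\big\}.$$
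Let $\phi_1$ be the inverse Fourier transform of the main term. The density $g$ of $S+Y/D$ has transform $f(t)k(t/D)$. The last display, (3.4) and Fourier inversion give $\sup|g-\phi_1|\le C(L^3+1/D)$. By Lemma 1(b),
$$1-Q(z)=\int_{|x|\le z}\phi_1+O(L^3+1/D).$$
The integral is unchanged if $\phi_1$ is averaged over rotations. That average is $\phi(x)[1-L^2h(|x|)/\{4p(p+2)\}]$, and (a) follows.

(b) Let $\Gamma_u$ be the closed convex cone of vectors making an angle at most $1/z$ with $u$. Let $F_u=\{x\in\Gamma_u:|x|>z\}$, and let $Z$ have density $\phi$. Every $x\ne0$ lies in $\Gamma_u$ for the same positive proportion of directions $u$, and $P\{Z\in F_u\}$ does not depend on $u$. Hence $Q/N$ is the average of $P\{S\in F_u\}/P\{Z\in F_u\}$.

Write $y=su+y_\perp$ with $y_\perp$ orthogonal to $u$, and put $w(y)=e^{-zs}\mathbf 1\{zu+y\in F_u\}$. Tilting both $S$ and $Z$ gives
$$\frac{Q(z)}{N(z)}=\operatorname{Av}\Big\{e^{-\Psi(zu)}\,\frac{\mathbb E_{zu}w(S-zu)}{\int w\phi}\Big\}.\tag{3.6}$$
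Where $w>0$ we have
$$s\ge z\cos(1/z)-z\ge-\frac1{2z},\qquad |y_\perp|\le(z+s)\tan(1/z)\le2(1+|s|).$$
Also $w\ge1/e$ when $0<s\le1/z$ and $|y_\perp|\le1$. It follows that
$$w(y)\le e^{1-z|s|},\qquad\int w\le C/z,\qquad\int w\phi\ge c/z.\tag{3.7}$$
Both (3.6) and (3.7) hold for all data and all $z\ge1$.

Now let $g$ be the density of $S-zu+Y/D$ under $P_{zu}$. We have
$$w=\int_{-1/(2z)}^\infty ze^{-zr}\,\mathbf 1_{E_r\setminus E_r'}\,dr,$$
where
$$E_r=\{y:zu+y\in\Gamma_u,\ -1/(2z)\le s\le r\},\qquad E_r'=E_r\cap\{y:|zu+y|\le z\}.$$
These sets are closed and convex, and lie in a ball of radius $C(1+|r|)$. Applying Lemma 1(b) to each and integrating in $r$ gives
$$\Big|\mathbb E_{zu}w(S-zu)-\int wg\Big|\le C/D.$$
By Lemma 2 and Fourier inversion, $\sup|g-\phi|\le C(z^3L^2+1/D)$. Together with (3.7), these bounds show that the fraction inside the average in (3.6) is $1+O(z^3L^2+z/D)$, uniformly in $u$. Since $\Psi\ge0$, this proves (b).

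(c) Fix $u$, and put $\xi=\langle u,S\rangle-z$ and $v=\sum_{j\in I}\langle u,a_j\rangle^2$. By (3.7), the expression averaged in (3.6) is at most
$$Cze^{-\Psi(zu)}\,\mathbb E_{zu}e^{-z|\xi|}.\tag{3.8}$$

Suppose $v\ge1/2$. For real $|\tau|\le z$ and $j\in I$ we have $|\tau\langle u,a_j\rangle|\le1$, so (3.2) gives $|f(\tau u)|\le e^{-\tau^2/15}$. Apply Lemma 1(a) to $\xi$, in one dimension and with $U=z$. Every interval of length $2/z$ then has probability at most $C/z$. Summing over such intervals gives $\mathbb E_{zu}e^{-z|\xi|}\le C/z$, so (3.8) is at most $Ce^{-\Psi(zu)}$.

Suppose $v<1/2$. By (2.6), the indices outside $I$ give $\Psi(zu)\ge cz^2$. Then $ze^{-\Psi(zu)/2}\le C$, and (3.8) is at most $Ce^{-\Psi(zu)/2}$. $\square$

### 3.4. *The Student approximation*

**Lemma 4** Let $n\to\infty$. If $z$ is bounded, then $N(z)-B(z)=W(z)/(4n)+O(n^{-2})$. If $z\to\infty$, then $1-B(z)/N(z)\sim1-e^{-\lambda/4}$.

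**Proof** The density of $\sqrt{n\beta}$ divided by that of $\chi_p$ is
$$\ell(r)=\Big(\frac2n\Big)^{p/2}\frac{\Gamma(n/2)}{\Gamma((n-p)/2)}\Big(1-\frac{r^2}n\Big)_+^{(n-p-2)/2}e^{r^2/2}.$$
By Stirling's formula the factor not involving $r$ is $1-p(p+2)/(4n)+O(n^{-2})$. Thus
$$\log\ell(r)=-\frac{h(r)}{4n}+O\Big(\frac{1+r^6}{n^2}\Big),\qquad r^2\le n/2.\tag{3.9}$$
Integrating $\ell$ against the law of $\chi_p$ over $r\le z$ proves the first claim.

The function $\ell$ increases up to $r^2=p+2$ and decreases afterwards, so by (3.9) it is bounded uniformly in $n$. Hence $|1-\ell(r)|\le Cr^4/n$ for all $r\ge1$: use (3.9) when $r^4\le n$, and boundedness otherwise.

Now $B/N=\mathbb E\,\ell(\sqrt{z^2+\eta})$, where $\eta$ is $\chi_p^2-z^2$ conditioned to be positive. For $z\ge1$ the density of $\eta$ at $y$ is at most $C(1+y)^{p/2}e^{-y/2}$. Let $z\to\infty$. Passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity.

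If $\lambda$ is bounded, (3.9) shows that $\{1-\ell(\sqrt{z^2+y})\}/(1-e^{-\lambda/4})\to1$ for each $y$. This ratio is at most $C(1+y)^2$ in absolute value, so dominated convergence applies. If $\lambda\to\infty$, then for each fixed $M$ we eventually have $B/N\le\ell((Mn)^{1/4})$, which tends to $e^{-M/4}$. So $B/N\to0$, as required. $\square$

### 3.5. *Proof of Theorem 1*

By passing to subsequences it is enough to treat three cases. When $z^4L^2$ is bounded, (2.5) gives $L^3=(L/z)^2z^2L\to0$.

*Case 1: $z$ has a finite limit.* Here $L\to0$, $1/D=o(L^2)$, and $W(z)$ has a non-zero limit by (3.5). Lemmas 3(a) and 4 give $R\sim\kappa/\{p(p+2)\}$. Now use (2.7).

*Case 2: $z\to\infty$ and $z^4L^2\le M$.* We have $z|a_j|\le M^{1/4}$ and $\Psi(zu)\le M/12$. By (2.6),
$$1-\operatorname{Av}e^{-\Psi(zu)}\ge c\operatorname{Av}\Psi(zu)\ge cz^4L^2.\tag{3.10}$$
The error in Lemma 3(b), divided by $z^4L^2$, is $O\{1/z+1/(z^3L^2D)\}=o(1)$. Hence $1-Q/N\sim1-\operatorname{Av}e^{-\Psi(zu)}$, and Lemma 4 finishes this case.

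*Case 3: $z^4L^2\to\infty$.* Then $z\to\infty$. Take $u$ uniform on the sphere, fix $\delta>0$, and let $\pi_\delta=P\{|u_1|<\delta\}$. The sum of $|a_j|^4$ over those $j$ with $|\langle u,a_j\rangle|<\delta|a_j|$ has mean $\pi_\delta L^2$. By Markov's inequality, with probability at least $1-2\pi_\delta$,
$$V:=\sum\langle zu,a_j\rangle^4\ge\delta^4z^4L^2/2 .$$
Since $\pi_\delta\to0$ as $\delta\to0$, we have $V\to\infty$ in probability.

At least half of $V$ comes either from $I$ or from its complement. By (2.6) and the inequality $\sum x_j^2\ge(\sum x_j^4)^{1/2}$, this gives $\Psi(zu)\ge c\min(V,\sqrt V)$. Hence $\operatorname{Av}e^{-\Psi(zu)/2}\to0$. So the numerator of (2.3) tends to 1, and so does $1-Q/N$ by Lemma 3(c). Lemma 4 completes the proof. $\square$

## 4. Choosing between the approximations

### 4.1. *A lower bound*

For $\lambda>0$ put
$$G_\lambda(x)=\frac{1-e^{-\lambda x/12}}{1-e^{-\lambda/4}},$$
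and put $G_0(x)=x/3$. This function is jointly continuous in $(\lambda,x)$ and strictly increasing in $x$. It has $G_\lambda(0)=0$ and $G_\lambda(3)=1$, and it is strictly concave in $x$ when $\lambda>0$.

Call a function $q$ on the unit sphere *admissible* if $q(u)=n\sum\langle u,b_j\rangle^4$ for at most $n$ vectors $b_j$ with $\sum\langle u,b_j\rangle^2\ge1$ for every unit $u$. By the Cauchy–Schwarz inequality, $q\ge1$.

**Lemma 5** Assume (2.5). If $z^4L^2\to\infty$, then $\liminf R\ge1$. If $z^4L^2$ is bounded, there are admissible functions $q=q_n$ with
$$R(z)\ge(1-o(1))\operatorname{Av}G_\lambda(q(u)).$$

**Proof** In the first case the numerator of (2.3) tends to 1, by Case 3 above, and the denominator is at most 1.

In the second case $L\to0$. Discard the indices with $|a_j|^2>L^{3/2}$. They contribute at most $L^{1/2}$ to $\sum|a_j|^2$. So the vectors $b_j=(1-L^{1/2})^{-1/2}a_j$, for the remaining indices, define an admissible $q$. For these indices $z^2|a_j|^2\le z^2L^{3/2}\to0$. By (2.6), $\Psi(zu)\ge(1-o(1))\lambda q(u)/12$ uniformly in $u$. Now use Theorem 1 and the inequality $1-e^{-\theta x}\ge\theta(1-e^{-x})$ for $0\le\theta\le1$. $\square$

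### 4.2. *Real data*

Let $p=1$. Define the *kurtosis at $z$* and the *critical curve* by
$$\kappa(z)=\frac{12}{\lambda}\sum\psi(za_j),\qquad K(\lambda)=\frac32-\frac{12}\lambda\log\cosh\frac\lambda8 .$$
By (2.6), $\kappa(z)\le\kappa$, and $\kappa(z)\sim\kappa$ if $z\max|a_j|\to0$. The curve decreases from $K(0)=3/2$ to 0. It passes through 1 at
$$\lambda^*=12\log\frac{1+\sqrt5}2=5.7745\ldots$$
Some values are:

| $\lambda$ | 0 | 1 | 2 | 3 | 4 | 5 | $\lambda^*$ |
|---|---|---|---|---|---|---|---|
| $K(\lambda)$ | 1.500 | 1.406 | 1.314 | 1.225 | 1.140 | 1.059 | 1 |

**Theorem 2** Let $p=1$ and fix $\delta>0$.

(a) Assume (2.5). For all large $n$, the normal approximation is strictly more accurate if $\kappa(z)\le K(\lambda)-\delta$, and the $t$-approximation is strictly more accurate if $\kappa(z)\ge K(\lambda)+\delta$.

(b) There is an $n_0(\delta)$ such that, for $n\ge n_0(\delta)$, the $t$-approximation is strictly more accurate for all data and all $z$ with $z^4\ge(\lambda^*+\delta)n$.

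(c) If the $|d_j|$ are equal, $z/n^{1/6}\to\infty$ and $z^4\le(\lambda^*-\delta)n$, then the normal approximation is strictly more accurate for all large $n$.

**Proof** (a) We have $R^*=G_\lambda(\kappa(z))$. The identity $(1+e^{-\lambda/4})/2=e^{-\lambda/8}\cosh(\lambda/8)$ shows that $G_\lambda(K(\lambda))=1/2$. Along a subsequence where $\lambda$ converges, the claim follows from Theorem 1 and the continuity and strict monotonicity of $G$. Along a subsequence where $\lambda\to\infty$, we have $K(\lambda)\to0$, so the first alternative eventually cannot occur. There $z^4L^2\to\infty$, and Lemma 5 gives $\liminf R\ge1$.

(b) With $v=e^{-\lambda/12}$,
$$G_\lambda(1)=\frac1{1+v+v^2}.$$
This increases strictly with $\lambda$. It equals $1/2$ when $v=(\sqrt5-1)/2$, that is, when $\lambda=\lambda^*$. Any sequence of counterexamples with $n\to\infty$ has $z/n^{1/6}\to\infty$, and so satisfies (2.5). Lemma 5 and $q\ge1$ then give $\liminf R\ge G_{\lambda^*+\delta}(1)>1/2$, a contradiction.

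(c) Here $\kappa(z)\le\kappa=1$, so $R^*\le G_{\lambda^*-\delta}(1)<1/2$. Apply Theorem 1. $\square$

**Remarks** 1. In the example of the introduction, $\kappa(z)\to279/245$ for bounded $\lambda$, and $K(\lambda)=279/245$ at $\lambda\approx4.01$. Section 5.1 shows that these data satisfy the last two conditions in (2.5).

2. The rule based on $3/2$ can also fail in the other direction. Let $d_1=\alpha n^{1/4}$, let the other $d_j$ equal 1, and fix $\lambda$. Then $\kappa\to1+\alpha^4$, while $\kappa(z)$ tends to
$$1+\frac{12}{\lambda}\psi(\alpha\lambda^{1/4})=1+\alpha^4-\frac4{15}\alpha^6\lambda^{1/2}+O(\lambda).$$
Since $K(\lambda)=3/2-O(\lambda)$, this limit is below $K(\lambda)$ for $\alpha^4=1/2$ and a small $\lambda>0$. It stays below when $\alpha$ is increased slightly. The normal approximation then wins although $\kappa>3/2$.

### 4.3. *Vector data*

For vectors $\kappa\ge p^2$, so (2.7) already favours the Student approximation at a fixed level. In the tail $R^*$ depends on the kurtosis in every direction. The difficulty is that $G_\lambda$ is concave, so a large kurtosis confined to a few directions counts for little. The proof below shows that a quartic form cannot be concentrated enough to reverse the comparison.

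**Theorem 3** Assume (2.5).

(a) If $p=2$, then $\liminf R\ge1/2$. Moreover $R\to1/2$ if and only if $\kappa\to4$ and $\lambda\to0$.

(b) If $p\ge3$, then $\liminf R\ge1/2+2/225$. In particular, the $F$-approximation is strictly more accurate than the chi-squared approximation for all large $n$.

**Proof** By Lemma 5 and passage to subsequences, we may assume that $z^4L^2$ is bounded and that $\lambda$ converges. Let $q$ be as in that lemma. Concavity and monotonicity give
$$G_\lambda(x)\ge\tfrac13\min(x,3),\qquad x\ge0.\tag{4.1}$$

(a) The mean of $q$ on the circle is
$$\mu=\tfrac38\,n\sum|b_j|^4\ge\tfrac38\Big(\sum|b_j|^2\Big)^2\ge\tfrac32 .$$
As a function of the angle $\theta$, $q$ has only the frequencies 0, 2 and 4. So its average over the three angles $\theta,\theta+\pi/3,\theta+2\pi/3$ is $\mu$ for every $\theta$. As $q-1\ge0$, this gives $q-1\le3(\mu-1)$.

If a random variable $X$ takes values in $[0,m]$ and $\gamma>0$, then
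$$\mathbb E\min(X,\gamma)\ge\min(1,\gamma/m)\,\mathbb EX.\tag{4.2}$$
Applied to $X=q-1$, this yields
$$\operatorname{Av}\min(q,1+\gamma)\ge\min(\mu,1+\gamma/3).\tag{4.3}$$
Taking $\gamma=3/2$ gives $\operatorname{Av}\min(q,5/2)\ge3/2$. With (4.1) and Lemma 5, this proves $\liminf R\ge1/2$.

If $\lambda$ has a positive limit, strict concavity gives $G_\lambda(x)\ge x/3+\delta$ on $[1,5/2]$, for some $\delta>0$ and all large $n$. Then $\liminf R>1/2$. If $\lambda\to0$, then (3.10), which uses only the bound on $z^4L^2$, gives $R^*\ge c\kappa$. So $R\to1/2$ forces $\lambda\to0$ with $\kappa$ bounded. In that situation $z^4L^2=\kappa\lambda\to0$, and (2.7) gives $R\sim\kappa/8$. This proves both directions of the equivalence.

(b) A uniform direction can be chosen by picking a uniform three-dimensional subspace, a uniform plane inside it, and a uniform unit vector in that plane. The restriction of $q$ to a subspace is admissible, as one sees by projecting the $b_j$. So it is enough to bound $\operatorname{Av}\min(q,3)$ in dimension three.

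Put $A=n\sum|b_j|^4\ge9$, and let $\mu_\Pi$ be the mean of $q$ on the unit circle of a plane $\Pi$. By the formula in (a), $3/2\le\mu_\Pi\le3A/8$. The mean of $\mu_\Pi$ over planes is $\operatorname{Av}q=A/5$. Use (4.3) with $\gamma=2$ in each plane, and then (4.2):
$$\operatorname{Av}\min(q,3)\ge\frac32+\mathbb E\min\Big(\mu_\Pi-\frac32,\frac16\Big)\ge\frac32+\frac16\cdot\frac{A/5-3/2}{3A/8-3/2}\ge\frac32+\frac2{75}.$$
The last step holds because the quotient increases with $A$ and equals $4/25$ at $A=9$. Now apply (4.1) and Lemma 5. $\square$

The tie in (a) does occur. The points $d_j=(\cos(\pi j/n),\sin(\pi j/n))$ have $\kappa=4$, and one may take $z=n^{1/5}$.

## 5. The resolution of the data

The conditions on $L$ and $D$ in (2.5) matter only for thresholds of order $n^{1/6}$ or less. This section shows what they require.

### 5.1. *Separated values*

The following counting argument is adapted from Albers *et al.* (1976).

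**Lemma 6** Let $p=1$. Suppose that $m$ of the numbers $|a_j|$ lie in $[0,AL]$ and are pairwise at least $\eta L$ apart, where $m^3\eta^2\ge10^4(A+2)^2\log n$. Then $D\ge m/\{4(A+2)L\}$.

**Proof** Let $\tau=|t|L$ satisfy $1<\tau\le m/\{4(A+2)\}$, and put $s=m\eta/\{4\pi(A+2)\}$. The set of $x\in[0,AL]$ with $|\sin tx|<s$ is covered by at most $(A+2)\tau$ intervals of length $\pi s/|t|$. Each contains at most $\pi s/(\tau\eta)+1$ of the $m$ numbers. Together they contain at most $(A+2)(\pi s/\eta+\tau)\le m/2$. Since $|t|\le m/L\le n^{3/2}$,
$$H(t)\ge\frac{ms^2}2=\frac{m^3\eta^2}{32\pi^2(A+2)^2}\ge30\log n\ge20\log|t|.\qquad\square$$

For fixed $A$, the last condition in (2.5) therefore holds as soon as
$$mz^3/\sqrt n\to\infty.\tag{5.1}$$

Diaconis and Holmes assume the conditions of Albers *et al.* (1976, Theorem 2.1). In their original form these are as follows. For fixed positive $c_0,C_0,\delta$, one has $\sum d_j^2\ge c_0n$ and $\sum d_j^4\le C_0n$. In addition, for some $\varepsilon\ge n^{-3/2}\log n$, the $\varepsilon$-neighbourhood of the set of $|d_j|$ has length at least $\delta n\varepsilon$.

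Under these conditions a maximal $\varepsilon$-separated subset of the $|d_j|$ has at least $\delta n/4$ elements. At most $\delta n/8$ of them exceed $(8C_0/\delta)^{1/4}$. Also $L$ is of order $n^{-1/2}$ and $\sum d_j^2$ is of order $n$. So for large $n$ Lemma 6 applies, with $A$ fixed, $m\ge\delta n/8$ and $\eta$ of order $\varepsilon$. Hence (2.5) holds for every $z$ bounded away from 0 and $\sqrt3$, and Theorem 1 contains the Diaconis–Holmes theorem.

There is a gain even at a fixed level. Their conditions require a positive fraction of $n$ distinct values, whereas (5.1) needs only $m/\sqrt n\to\infty$.

### 5.2. *Random data*

Let the $d_j$ be an independent sample from a density on $\mathbb R^p$ with finite fourth moment. Then, almost surely, (2.5) holds for every $z$ bounded away from 0 and $\sqrt{p+2}$.

To see this, note that $\kappa$ and $n^{-1}\sum d_jd_j^{\mathsf T}$ converge almost surely. So for large $n$ and $1/L<|t|\le n^{5/4}$ we can write $H(t)=\sum\sin^2\langle s,d_j\rangle$ with $c_1\le|s|\le n$, where $c_1>0$ depends only on the density. The existence of a density and the Riemann–Lebesgue lemma give $\mathbb E\sin^2\langle s,d_1\rangle\ge c_2>0$ for $|s|\ge c_1$.

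Apply Hoeffding's inequality and the Borel–Cantelli lemma on a net of mesh $1/n$ in $s$, which needs $O(n^{2p})$ points. The sum has Lipschitz constant at most $\sum|d_j|=O(n)$, so eventually $H\ge c_2n/4$ throughout the range. Thus $D\ge n^{5/4}$, while $L$ is of order $n^{-1/2}$.

### 5.3. *Rounded data*

Let $p=1$, let the $d_j$ be integers, and put $\sigma^2=\sum d_j^2$. Since $\sigma L\ge1$ and $H(\pi\sigma)=0$, we have $D\le\pi\sigma$.

**Lemma 7** For such data, suppose that $\kappa$ is bounded, $z\ge2$, and $z^3\sigma/n$ is bounded. Then there is a sequence of thresholds in $[z,z+2/\sigma]$ along which $R/R^*$ does not tend to 1.

**Proof** At least $n/\kappa$ of the $d_j$ are non-zero, so $\sigma^2\ge n/\kappa$. Hence $z=O(n^{1/6})$, $z/\sigma\to0$ and $z^4L^2\to0$. Let $z_1$ be the least multiple of $1/\sigma$ that is at least $z$, and let $z_2=z_1+1/(2\sigma)$. As $\sigma S$ is an integer, $Q(z_1)=Q(z_2)$.

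Suppose $R/R^*\to1$ at both points. By (2.7), $R\sim\kappa/3$ at both. By Lemma 4, the two values of $N-B$ are asymptotically equal and of order $N(z)z^4/n$. Subtracting the two identities $N-Q=R(N-B)$ gives
$$N(z_1)-N(z_2)=o\{N(z)z^4/n\}.$$
The left side is at least $czN(z)/\sigma$. So $z^3\sigma/n\to\infty$, a contradiction. $\square$

Now take $n/m$ copies of each of $1,\dots,m$, where $m$ divides $n$ and either $m=1$ or $m\ge(\log n)^2$. Then $\kappa$ is bounded and $\sigma$ is of order $m\sqrt n$. The resolution $D$ has this order too. For $m=1$ the lower bound is $D\ge1/L=\sigma$, and otherwise it follows from Lemma 6 with $A$ bounded and $\eta=1/m$.

For these data $z^3L^2D$ is of order $z^3\sigma/n$. So the condition $z^3L^2D\to\infty$ in Theorem 1 cannot be replaced by any fixed lower bound. The case $m=1$ shows that, for real data, the unconditional range $z/n^{1/6}\to\infty$ cannot be extended to $z\ge Cn^{1/6}$ for any constant $C$.

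## 6. Conclusion

Under condition (2.5), the single expression (2.3) locates the exact randomization level relative to its normal and Student approximations, from fixed levels to the far tail. For real data the value $3/2$ is the starting point of a decreasing curve, and the last possible advantage of the normal table disappears at $z^4\sim\lambda^*n$. For vector data the chi-squared table has no leading-order advantage anywhere in this range. We have not determined whether the scale $n^{1/6}$ can be lowered when $p\ge2$.
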